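# Can Training on Random Labels Be Minimax Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allerbo and Schön train a network on random labels, write it as a smoother, and insert the true outputs $y$ afterwards. We prove that a version of this procedure is minimax optimal. The model is a weighted sum of arbitrarily many bounded units, such as a two-layer ReLU network. It is trained to global optimality on $c$ Gaussian outputs, with the squared loss and a norm penalty set by the known noise level. For every design, the smoother averaged over the random labels has in-sample risk within a factor $(1+h/\sqrt c)^2$ of the minimax risk. Here $h^2=O(\log N)$ for $N$ candidate units, and $h^2=O(d\log n)$ for ReLU units. If the target has arbitrary units and Gaussian output weights, the comparison is with *all* estimators. If its output weights are fixed in the $\ell_1$ ball, the comparison is with all $y$-free smoothers. Given enough random outputs and unlabeled data, and noise bounded away from zero, the out-of-sample risk is minimax for each input distribution, up to a constant factor and an $O(1/n)$ term. In one example, it is $O(n^{-3/4})$, while neural tangent kernel regression has risk $\Omega(\log^{-3}n)$. We also prove in-sample optimality, up to a logarithmic factor and an additive $1/n$, for gradient flow with frozen unit shapes.

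## 1 INTRODUCTION

Random labels carry no information about the task at hand. Even so, Allerbo and Schön (2026) obtained useful predictors by training on them. They express the trained network as a smoother, $\hat f=S\,y_R$, and then exchange the random vector $y_R$ for the true outputs $y$. Since $S$ is chosen without $y$, they call the training *$y$-free*. Their risk bound concerns isotropic linear ridge regression. For networks their evidence is experimental, and they leave open whether their way of training without $y$ is optimal.

There is a simple explanation for such experiments: the network might act as a fixed kernel, with the random labels doing no more than limited harm. We show that random labels can do much more. When a network is fitted to white noise, its residual becomes nearly orthogonal to every unit it could have used. Gaussian integration by parts turns this fact into a bound on the bias of the smoother, for every target that the architecture can represent. The size of the fit bounds the variance. Training on noise therefore minimizes an upper bound on the worst-case risk, and this bound turns out to be tight.

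Our **main contribution** is to prove that **training on random labels yields a nearly minimax smoother, for every design**. For globally trained networks and the target classes of Section 4.1, we

- bound the in-sample risk by a multiple of the minimax risk that tends to one with the number of random outputs, and quantify the cost of using few networks (Theorems 1 and 2);
- obtain a constant multiple out of sample, given unlabeled data and non-vanishing noise (Theorem 3);
- give an example where the method needs exponentially fewer labels than the neural tangent kernel (Theorem 4).

Theorem 5 replaces global optimization with early-stopped gradient flow, for networks in which the shapes of the units are frozen.

These are worst-case statements. A method that uses $y$ can still do better on an easy target. All proofs are in Appendix A.

## 2 NOTATION

The covariates are $X=(x_1,\dots,x_n)$ and the outputs are $y=f(X)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$ is known. A test covariate is denoted by $x^*$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$.

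An architecture is a class $\mathcal F$ of *units* $\varphi:\mathcal X\to[-1,1]$. When $X$ is fixed, we identify $\varphi$ with $\varphi(X)\in\mathbb R^n$. By *ReLU units* we mean the functions $x\mapsto(w^\top x)_+$, with $w$ and $x$ in the unit ball of $\mathbb R^d$.

**Assumption 1.** The set $\{\varphi(X):\varphi\in\mathcal F\}$ is compact and lies in a union of $N$ linear subspaces of dimension at most $q$.

For a network with $c$ outputs, we write
$$h=\sqrt q+\sqrt{2\log(eN)},\qquad \kappa=\big(1+h/\sqrt c\big)^2 .$$
Every class of $N$ units satisfies Assumption 1 with $q=1$. The units may, for instance, be deep networks with finite-precision weights. ReLU units satisfy it with $q=d$ and $N=(n+1)^d$, since each activation pattern gives one subspace.

## 3 RELATED WORK

**Training with Random Labels:** Zhang et al. (2017) showed that networks can fit random labels. The closest theoretical work is that of Maennel et al. (2020). For Gaussian inputs, they prove that the covariance of the first-layer weights aligns with that of the data, and they demonstrate experimentally that this speeds up later training. Our results concern prediction risk, and allow arbitrary inputs.

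**Optimal Unsupervised Representations:** Johnson et al. (2023) prove that contrastive learning can find a minimax basis for approximately view-invariant targets. In their setting, the augmentations supply the information about the targets. We use no augmentations, and the target class is defined by the architecture.

**Minimax Smoothers:** The duality between minimax linear estimators and least favorable Gaussian priors is classical; see Pinsker (1980), Donoho et al. (1990) and Juditsky and Nemirovski (2018). Proposition 1 is an instance of it. What is new is that fitting noise nearly solves this minimax problem. Our analysis uses convex neural networks (Bach, 2017), their link to kernel learning (Micchelli and Pontil, 2005), and the identity of Stein (1981).

**Learned and Fixed Features:** Ghorbani et al. (2020) showed that high-dimensional nuisance coordinates hurt kernels more than they hurt networks fitted to the true outputs. Our example uses the same idea, but the network is never trained on those outputs.

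## 4 TRAINING ON RANDOM LABELS

### 4.1 The Benchmark

We consider two classes of targets. In both, the width is any finite number and the units $\varphi_j\in\mathcal F$ are arbitrary.

- A *fixed network* is $f=\sum_jw_j\varphi_j$ with $\sum_j|w_j|\le1$.
- A *teacher* is $f=\sum_j\sqrt{\mu_j}\,\xi_j\varphi_j$, where $\mu$ is a probability vector and the $\xi_j$ are independent $\mathcal N(0,1)$ variables. The risk is averaged over $\xi$. The units and $\mu$ are unknown to the learner.

Let $S$ be a possibly random matrix that is independent of $\xi$ and $\varepsilon$. Over either class, the worst-case in-sample risk $\mathbb E\|Sy-f(X)\|^2/n$ equals
$$\mathcal R_X(S)=\frac1n\Big(\max_{\varphi\in\mathcal F}\mathbb E\|(I-S)\varphi\|^2+\sigma^2\,\mathbb E\|S\|_F^2\Big).$$
We let $r_X=\min_S\mathcal R_X(S)$, which is at most $\mathcal R_X(0)\le1$.

**Proposition 1.** *The minimax in-sample risk over teachers, among all estimators, equals $r_X$.*

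Thus $r_X$ is the limit of supervised learning for teachers, and the limit of $y$-free smoothing for fixed networks. For fixed networks, nonlinear estimators can do better (Donoho et al., 1990).

### 4.2 The Smoother

Draw a matrix $Y\in\mathbb R^{n\times c}$ of independent $\mathcal N(0,1)$ labels, and minimize
$$\Big\|Y-\sum_j\varphi_jw_j^\top\Big\|_F^2+\sigma^2\Big(\sum_j\|w_j\|\Big)^2\tag{1}$$
over the width, the units $\varphi_j\in\mathcal F$ and the weights $w_j\in\mathbb R^c$. For ReLU units, this amounts to training a two-layer network whose hidden weight matrix has Frobenius norm at most one, with weight decay $\sigma^2$ on the output layer.

The fitted values $A(Y)\in\mathbb R^{n\times c}$ are unique and almost everywhere differentiable in $Y$. Writing $A_l$ and $Y_l$ for the columns, we define the smoother of the trained network as
$$S(Y)=\frac1c\sum_{l=1}^c\frac{\partial A_l}{\partial Y_l}.$$
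When $c=1$, homogeneity gives $A(y_R)=S(y_R)\,y_R$ exactly. Following Allerbo and Schön, we then exchange the last factor for $y$. Their smoother is accumulated during gradient descent, a variant to which we return in Section 6.

We write $S_m$ for the average of the smoothers from $m$ independent draws of $Y$, and $S_\infty=\mathbb E\,S(Y)$.

## 5 WHEN IS RANDOM-LABEL TRAINING OPTIMAL?

### 5.1 In-Sample Risk

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\rho=\sigma^2\operatorname{Tr}(S_\infty)/n$. Then*
$$r_X\le\mathcal R_X(S_\infty)\le\rho\le\kappa\,r_X ,$$
*and, for every $m\ge1$,*
$$\mathcal R_X(S_m)\le\rho+\sqrt\rho/m .$$
*Moreover, the expected minimum of (1) equals $nc\,(1-\rho/\sigma^2)$.*

For ReLU units, $O(d\log n/\epsilon^2)$ random outputs thus bring $S_\infty$ within a factor $1+\epsilon$ of the best supervised estimator for teachers. A single network has risk at most $\kappa r_X+\sqrt{\kappa r_X}$.

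**Remark 1.** The last statement gives a meaning to the training loss on random labels: its expectation determines the minimax risk on real labels, up to the factor $\kappa$.

**Remark 2.** Orthogonal labels show which features the training favors. Let $K_\mu=\sum_j\mu_j\varphi_j\varphi_j^\top$. Since $(\sum_j\|w_j\|)^2=\min_\mu\sum_j\|w_j\|^2/\mu_j$, eliminating the $w_j$ from (1) leaves $\sigma^2\operatorname{Tr}\big(Y^\top(K_\mu+\sigma^2I)^{-1}Y\big)$. Suppose that $Y=I$, so that each observation is its own class. By Lemma 1 in the appendix, the learned $K_\mu$ is then the least favorable kernel, and ridge regression on the features $\sqrt{\mu_j}\varphi_j$ with penalty $\sigma^2$ is exactly minimax. This needs $n$ outputs, whereas Theorem 1 allows any number.

Neither of the two losses in Theorem 1 can be removed.

**Proposition 2.** *There is a constant $c_0>0$ such that the following holds for all large $N$, with $n=2N$ and $\sigma=1$.*

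*(a) For each $c$, some class of $N+1$ units has $\mathcal R_X(S_\infty)\ge c_0(\log N/c)\,r_X$.*

*(b) For $c=1$, some class of $N+1$ units has $r_X\le2/n$ and $\mathcal R_X(S_m)\ge c_0/(m\sqrt n)$ for all $m$.*

Far fewer networks suffice if they are trained in sequence. Let $B_0=I$. In stage $\ell$, draw fresh labels and solve (1) with the units $B_{\ell-1}\varphi$. Call the resulting smoother $S^{(\ell)}$, and set $B_\ell=(I-S^{(\ell)})B_{\ell-1}$.

**Theorem 2.** *Under Assumption 1,*
$$\mathcal R_X(I-B_L)\le(\kappa r_X)^{1-2^{-L}}+2L\,\kappa r_X .$$
*If $0<\kappa r_X\le1/4$ and $L=\lceil\log_2\log_2(1/(\kappa r_X))\rceil$, this is at most $2(L+1)\kappa r_X$.*

### 5.2 Out-of-Sample Risk

Now let the covariates be drawn independently from a distribution $P$. Let $r_P$ be the minimax value of $\mathbb E(\hat f(x^*)-f(x^*))^2$ over teachers, among all estimators that have $n$ labeled observations and *know $P$*.

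Our estimator does not know $P$. It forms a pool of $M$ covariates, consisting of $X$, $x^*$ and $M-n-1$ further unlabeled draws. As in Allerbo and Schön, the test covariate is present during training. We compute $S_m$ on the pool, with $\sigma^2$ in (1) replaced by $\tau=(1+\sigma^2)M/n$, and predict
$$\hat f(x^*)=\frac{M-1}{n}\sum_{i=1}^n(S_m)_{*i}\,y_i ,\tag{2}$$
where $*$ is the index of $x^*$.

**Theorem 3.** *Let $\mathcal F$ be a class of measurable units that is compact in the supremum norm, with an $n^{-1/2}$-net $\mathcal F_0\subset\mathcal F$. Let $M\ge\max(n+1,\,n\log|\mathcal F_0|)$, and let Assumption 1 hold with the same $N$ and $q$ on all pools of size $M$. Then, for every $P$, every $m\le\infty$, and every teacher or fixed network $f$, the estimator (2) satisfies*
$$\mathbb E(\hat f(x^*)-f(x^*))^2\le\Delta+\sqrt{2\Delta}/m,\qquad\Delta=136\,\kappa\big((1+\sigma^{-2})\,r_P+1/n\big).$$

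For ReLU units, $M=O(nd\log n)$ covariates and $c=O(d\log M)$ outputs give $\kappa\le4$. The benchmark $r_P$ belongs to the actual input distribution. Hence, at a fixed noise level, any structure in $P$ that improves the minimax rate is exploited automatically, down to the rate $1/n$.

### 5.3 What About the Neural Tangent Kernel?

Consider kernels $k(x,x')=\sum_\ell a_\ell(x^\top x')^\ell$ such that
$$a_\ell\ge0,\qquad\sum_\ell a_\ell<\infty,\qquad\sum_{\ell\ge L}a_\ell\ge L^{-\gamma}\ \text{ for some }\gamma\text{ and all large }L.\tag{3}$$
On the sphere, the neural tangent kernel of a two-layer ReLU network is proportional to
$$\pi t+t\arcsin t+\big(t\arcsin t+\sqrt{1-t^2}\big),\qquad t=x^\top x'.$$
It satisfies (3), because the bracket has derivative $\arcsin t$ and the even coefficients of $t\arcsin t$ are of order $\ell^{-3/2}$.

**Theorem 4.** *Let $\sigma=1$ and $x=(\cos\theta,\sin\theta,u)/\sqrt2$. Here $\theta$ is uniform, and $u$ is independent and uniform on the unit sphere of $\mathbb R^p$, with $p=\lceil n^{3/4}\rceil$. Let $f(x)=(\cos\theta)_+/\sqrt2$, which is a single ReLU unit.*

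*(a) With ReLU units, $m\ge n^{3/8}$, and suitable $M=O(n^{7/4}\log n)$ and $c=O(n^{3/4}\log n)$, the estimator (2) has risk $O(n^{-3/4})$.*

*(b) Let $k$ be a fixed kernel satisfying (3), with Gram matrix $K$. Every estimator $\sum_{i\le n}\alpha_ik(x_i,\cdot)$ with $\|K\alpha\|\le\|y\|$ has risk $\Omega(\log^{-3}n)$.*

Part (b) includes ridge regression, early-stopped gradient flow and interpolation, even when they are tuned with $y$. The good performance in (a) therefore cannot be attributed to regression with the kernel at initialization.

## 6 $y$-FREE TRAINING WITH GRADIENT FLOW

We now drop both the penalty and the global optimization. Let $\mathcal F=\{\varphi_1,\dots,\varphi_N\}$, and consider the network $\hat f=\sum_ja_jb_j\varphi_j$. For ReLU units, this means training the output weights and the lengths of the hidden weights, with their directions frozen.

Run gradient flow on $\frac12\|y_R-\hat f\|^2$ up to time $T$, where $y_R\sim\mathcal N(0,I)$. The tangent kernel $K_t=\sum_j(a_j^2+b_j^2)\varphi_j\varphi_j^\top$ changes during training. In continuous time, the smoother of Jeffares et al. (2024), used by Allerbo and Schön, solves $\dot S_t=K_t(I-S_t)$. We use the same equation, but replay the kernels in reverse order and average over time:
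$$\dot S_t=K_{T-t}(I-S_t),\qquad S_0=0,\qquad G=\frac1T\int_0^TS_t\,dt .$$
Let $G_m$ be the average of $G$ over $m$ independent draws of $y_R$.

**Theorem 5.** *Let $\Lambda=\log(3Nn(1+\sigma^2))$ and $r\in[r_X+1/n,\,2]$. Initialize at $a_j=2e^{-3\Lambda/2}$ and $b_j=0$, and stop at $T=\sqrt{\Lambda/(nr)}$. Then, for every design,*
$$\mathcal R_X(G_m)\le19\Lambda r+(1+\sigma^2)/m .$$

Since $r_X$ does not depend on $y$, neither does the stopping time for $r=r_X+1/n$.

## 7 CONCLUSIONS

Allerbo and Schön hypothesized that the optimal model is a weighted sum of the outputs, with weights that do not depend on them. For teacher networks, classical duality makes this true in the minimax sense. We have shown that nearly optimal weights can be found by training on noise, for every design. With unlabeled data and non-vanishing noise, the same holds out of sample up to a constant factor and a $1/n$ term.

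The results are restricted to the squared loss and a known noise level. Theorems 1–4 concern a global minimizer of (1), which may be expensive to compute, and Theorem 5 freezes the shapes of the units. Whether gradient descent on all weights of a ReLU network has the same guarantees remains open.

## A PROOFS

**Lemma 1.** *Let $\mathcal V$ be a compact subset of a Euclidean space, let $s>0$, and let $\mathcal K=\operatorname{conv}\{vv^\top:v\in\mathcal V\}$. Then*
$$\min_S\Big(\max_{v\in\mathcal V}\|(I-S)v\|^2+s\|S\|_F^2\Big)=\max_{K\in\mathcal K}\ s\operatorname{Tr}\big(K(K+sI)^{-1}\big).$$
*If $K^\circ$ attains the maximum, then $S^\circ=K^\circ(K^\circ+sI)^{-1}$ attains the minimum.*

*Proof.* For $K\in\mathcal K$, the objective on the left is at least $\operatorname{Tr}\big((I-S)K(I-S)^\top\big)+s\|S\|_F^2$. The minimum of this quadratic is $s\operatorname{Tr}(K(K+sI)^{-1})$, which proves "$\ge$".

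Let $B=I-S^\circ=s(K^\circ+sI)^{-1}$. The objective on the right has gradient $B^2$ at $K^\circ$. Optimality therefore gives $\|Bv\|^2\le\operatorname{Tr}(B^2K^\circ)=s\operatorname{Tr}(BS^\circ)$ for all $v\in\mathcal V$. Adding $s\|S^\circ\|_F^2$ gives $s\operatorname{Tr}S^\circ$. ∎

From here on, $S^\circ$ refers to $\mathcal V=\{\varphi(X)\}$ and $s=\sigma^2$. By Jensen's inequality, randomizing $S$ does not reduce $\mathcal R_X$, so $r_X=\mathcal R_X(S^\circ)$.

**Proof of Proposition 1.** The smoother $S^\circ$ has risk at most $r_X$ for every teacher. Some teacher has $f(X)\sim\mathcal N(0,K^\circ)$. Its posterior covariance is $\sigma^2S^\circ$, so on this teacher every estimator has risk at least $\sigma^2\operatorname{Tr}(S^\circ)/n=r_X$. ∎

**Lemma 2.** *Let $Y\in\mathbb R^{n\times c}$ be standard Gaussian, and let $u\in\mathbb R^c$ be a square-integrable function of $Y$. Then $\|\mathbb E[Yu]\|^2\le c\,\mathbb E\|u\|^2$.*

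*Proof.* For a unit vector $v$, we have $v^\top\mathbb E[Yu]=\mathbb E\langle Y^\top v,u\rangle\le\sqrt c\,(\mathbb E\|u\|^2)^{1/2}$. ∎

**Proof of Theorem 1.**

*Step 1: the dual problem.* Let $\Omega$ be the gauge of the compact symmetric set $\operatorname{conv}\{\varphi w^\top:\varphi\in\mathcal F,\ \|w\|\le1\}$. Its polar is $\Omega^\circ(R)=\max_\varphi\|R^\top\varphi\|$. By (1), $A$ is the proximal map of $g=\sigma^2\Omega^2/2$, whose conjugate is $g^*=(\Omega^\circ)^2/(2\sigma^2)$.

We use two facts from Moreau (1965). First, a proximal map is the 1-Lipschitz gradient of a convex function. Its Jacobian thus exists almost everywhere, is symmetric, and lies between $0$ and $I$. The same then holds for $S(Y)$, which is an average of diagonal blocks.

Second, the residual $R=Y-A$ is the proximal map of $g^*$, and $A\in\partial g^*(R)$. Since $g$ and $g^*$ are 2-homogeneous, $\langle A,R\rangle=2g^*(R)=2g(A)$. Consequently,
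$$\sigma^2\langle A,Y\rangle=\sigma^2\|A\|_F^2+\Omega^\circ(R)^2=\min_{R'}\big(\sigma^2\|Y-R'\|_F^2+\Omega^\circ(R')^2\big).\tag{4}$$

Gaussian integration by parts, which is valid for Lipschitz maps, gives $S_\infty=\mathbb E[AY^\top]/c$. Taking traces, the expectation of (4) is $nc\rho$. The minimum of (1) is $\|R\|_F^2+\langle A,R\rangle=\|Y\|_F^2-\langle A,Y\rangle$, which proves the last claim of the theorem.

*Step 2: $\mathcal R_X(S_\infty)\le\rho$.* By symmetry, $S_\infty=\mathbb E[YA^\top]/c$ and $I-S_\infty=\mathbb E[YR^\top]/c$. Apply Lemma 2 to $u=R^\top\varphi$ and to each row of $A$:
$$\|(I-S_\infty)\varphi\|^2\le\mathbb E\,\Omega^\circ(R)^2/c,\qquad\|S_\infty\|_F^2\le\mathbb E\|A\|_F^2/c .$$
Together with (4), this gives the claim. The bound $r_X\le\mathcal R_X(S_\infty)$ holds by definition.

*Step 3: $\rho\le\kappa r_X$.* Let $B=I-S^\circ$ and $\beta=\max_\varphi\|B\varphi\|$. Choosing $R'=BY$ in (4) gives
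$$nc\rho\le c\,\sigma^2\|S^\circ\|_F^2+\mathbb E\max_\varphi\|Y^\top B\varphi\|^2 .$$
The vectors $B\varphi$ lie in $N$ subspaces of dimension at most $q$. Let $U_1,\dots,U_N$ be orthonormal bases of these subspaces, and let $W=\max_j\|Y^\top U_j\|_2$. Then $\|Y^\top B\varphi\|\le\beta W$.

A standard Gaussian $c\times q$ matrix has spectral norm above $\sqrt c+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence
$$\mathbb E(W-\sqrt c-\sqrt q)_+^2\le\int_0^\infty\min(1,Ne^{-s/2})\,ds=2\log(eN),$$
and $\mathbb EW^2\le(\sqrt c+h)^2=c\kappa$ by Minkowski's inequality. Thus $n\rho\le\sigma^2\|S^\circ\|_F^2+\kappa\beta^2\le\kappa nr_X$.

*Step 4: finitely many networks.* Since $0\preceq S(Y)\preceq I$, Step 2 gives
$$\begin{aligned}\mathbb E\|(I-S(Y))\varphi\|^2&\le\varphi^\top(I-S_\infty)\varphi\le\|\varphi\|\sqrt{n\rho},\\ \sigma^2\,\mathbb E\|S(Y)\|_F^2&\le\sigma^2\,\mathbb E\operatorname{Tr}S(Y)=n\rho .\end{aligned}\tag{5}$$
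Let $Q_\varphi(S)=\|(I-S)\varphi\|^2+\sigma^2\|S\|_F^2$. By independence, and since $\|\varphi\|\le\sqrt n$,
$$\mathbb EQ_\varphi(S_m)=\Big(1-\frac1m\Big)Q_\varphi(S_\infty)+\frac1m\mathbb EQ_\varphi(S(Y))\le n\rho+n\sqrt\rho/m .\qquad∎$$

**Proof of Proposition 2.** Let $v$ be the indicator of the last $N$ points, scaled to unit norm. The units are $e_1,\dots,e_N$ and $av$, where $0<a\le\sqrt N$. The smoother $vv^\top$ shows that $r_X\le2/n$.

Write $g_0=Y^\top v$ and $g_j=Y^\top e_j$. These are independent standard Gaussian vectors. Since the units are orthogonal, $\Omega(A)=\|A^\top v\|/a+\sum_{j\le N}\|A^\top e_j\|$. With $t=\Omega(A)$, the optimality conditions for (1) are
$$A^\top e_j=g_j\big(1-t/\|g_j\|\big)_+,\qquad A^\top v=g_0\big(1-t/(a\|g_0\|)\big)_+ .$$
In particular, $t\ge\|g_j\|-t$ for $1\le j\le N$. So $t\ge W/2$, where $W=\max_{1\le j\le N}\|g_j\|$. For large $N$, we have $W\ge\sqrt{\log N}$ with probability at least $1/2$.

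(a) Take $a=\frac12\sqrt{\log N/c}$. Then $t/a\ge\sqrt c$ on this event, so
$$v^\top(I-S_\infty)v=\frac1c\,\mathbb E\big[\|g_0\|\min(\|g_0\|,t/a)\big]\ge\frac12\Pr(\chi^2_c\ge c).$$
The right side is bounded below uniformly in $c$. Hence $\|(I-S_\infty)av\|^2$ is at least a constant times $\log N/c$.

(b) Take $a=\sqrt N$. The open set $\{a|g_0|<W/2\}$ has probability at least a constant times $1/a$. On it, $A^\top v=0$, and so $S(Y)v=0$. Therefore $\mathbb EQ_{av}(S(Y))$ is at least a constant times $a$. The identity in Step 4 completes the proof. ∎

**Proof of Theorem 2.** Condition on the stages before $\ell$, and write $B=B_{\ell-1}$, so that $\|B\|_2\le1$. The vectors $B\varphi$ satisfy Assumption 1 with the same $N$ and $q$. For $K\succeq0$, the ordered eigenvalues of $BKB^\top$ are at most those of $K$. By Lemma 1, the minimax risk for the units $B\varphi$ is therefore at most $r_X$.

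The derivation of (5) did not use the bound $|\varphi|\le1$. So (5) applies to these units, with $\rho\le\kappa r_X$. For $b_\ell=\mathbb E\|B_\ell\varphi\|^2/n$, it gives, together with Jensen's inequality,
$$b_\ell\le\sqrt{b_{\ell-1}\,\kappa r_X},\qquad b_0\le1 .$$
Thus $b_L\le(\kappa r_X)^{1-2^{-L}}$.

For the variance, $\|B_L\|_F^2\le n$ implies
$$\|I-B_L\|_F^2\le2\operatorname{Tr}(I-B_L)=2\sum_{\ell=1}^L\operatorname{Tr}(S^{(\ell)}B_{\ell-1})\le2\sum_{\ell=1}^L\operatorname{Tr}S^{(\ell)} .$$
By (5), $\sigma^2\,\mathbb E\operatorname{Tr}S^{(\ell)}\le n\kappa r_X$. Finally, the stated choice of $L$ makes $(\kappa r_X)^{-2^{-L}}\le2$. ∎

For Theorem 3, we must show that the hardest target for the pool is not much harder than the hardest target for $P$. The difficulty is that a projection in $L^2(P)$ may take very large values at a few points. The next lemma removes them.

**Lemma 3.** *Let $\mathcal F_0\subset\mathcal F$ be finite. There are $b\ge0$ and an integer $k\ge0$ with $b^2+\sigma^2k/n\le4r_P$, and a space $V$ of functions with dimension at most $k$, such that every $\varphi\in\mathcal F_0$ has a $g_\varphi\in V$ with*
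$$\mathbb E_P(\varphi-g_\varphi)^2\le2b^2,\qquad\sup_x(\varphi(x)-g_\varphi(x))^2\le8k+2 .$$

*Proof.* We start with the lower bound of Opper and Vivarelli (1999). For a teacher on $\mathcal F_0$, let $\psi=(\sqrt{\mu_j}\varphi_j)_j$, $\Sigma=\mathbb E_P\psi\psi^\top$ and $s=\sigma^2/n$. By convexity of the matrix inverse, the Bayes risk of this teacher is
$$\mathbb E\operatorname{Tr}\Big(\Sigma\Big(I+\sigma^{-2}\sum_i\psi(x_i)\psi(x_i)^\top\Big)^{-1}\Big)\ge s\operatorname{Tr}\big(\Sigma(\Sigma+sI)^{-1}\big).$$
The Bayes risk is at most $r_P$. Moreover, $\Sigma$ has the same nonzero eigenvalues as $\sum_j\mu_j\varphi_j\otimes\varphi_j$ on $L^2(P)$. Lemma 1, applied in the span of $\mathcal F_0$ in $L^2(P)$, therefore gives a symmetric operator $0\preceq H\preceq I$ with
$$\max_{\varphi\in\mathcal F_0}\|(I-H)\varphi\|_{L^2(P)}^2+s\|H\|_F^2\le r_P .$$

Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at least $1/2$. Let $k$ be its rank, and let $b=\max_\varphi\|\varphi-\Pi\varphi\|_{L^2(P)}$. Since $k\le4\|H\|_F^2$ and $I-\Pi\preceq4(I-H)^2$, we have $b^2+sk\le4r_P$.

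Fix pointwise representatives of a basis of the range of $\Pi$, and let
$$Z=\Big\{x:\max_{\varphi\in\mathcal F_0}(\Pi\varphi)(x)^2>4k\Big\}.$$
We claim that $P(Z)\le b^2$. Otherwise, in $L^2(P(\cdot\mid Z))$, every $\Pi\varphi$ has norm at most $1+b/\sqrt{P(Z)}\le2$. Take an orthonormal basis $e_1,\dots,e_{k'}$ of the range of $\Pi$ in this space, where $k'\le k$. By Cauchy–Schwarz, $\max_\varphi(\Pi\varphi)^2\le4\sum_le_l^2$ almost everywhere on $Z$. The right side has conditional mean at most $4k$, which contradicts the definition of $Z$.

Now put $g_\varphi=1_{Z^c}\Pi\varphi$. The mean squared error is at most $b^2+P(Z)\le2b^2$. The pointwise squared error is at most $(1+2\sqrt k)^2\le8k+2$. ∎

**Proof of Theorem 3.** The estimator is linear in $y$, so it suffices to treat $f=\varphi\in\mathcal F$. Let $r_{\rm pool}$ be the in-sample minimax risk on the pool, with noise variance $\tau$.

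*Step 1: reduction to the pool.* The law of $S=S_m$ is equivariant under permutations of the pool. We may therefore generate the pool and $S$ first, then a uniform test index $i$, and then a uniform $n$-subset of the remaining indices to be labeled.

Given the pool, $S$ and $i$, the prediction has mean $(S\varphi)_i-S_{ii}\varphi_i$. Sampling without replacement has at most the variance of sampling with replacement. The variance of the prediction is thus at most
$$\frac{M-1}n\sum_{j\ne i}S_{ij}^2(\varphi_j^2+\sigma^2)\le\tau\sum_{j\ne i}S_{ij}^2 ,$$
where $\varphi_j$ here denotes the value at the $j$th pool point. As $\tau\ge1$, the mean squared error is at most $2((I-S)\varphi)_i^2+2\tau\sum_jS_{ij}^2$. Average over $i$, and apply Theorem 1 and Jensen's inequality. The risk is then at most
$$2\kappa\,\mathbb Er_{\rm pool}+2\sqrt{\kappa\,\mathbb Er_{\rm pool}}\,/m .$$
It remains to show that $2\kappa\,\mathbb Er_{\rm pool}\le\Delta$.

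*Step 2: comparison with $r_P$.* Take $V$ from Lemma 3, and put $D=8k+2$. For $\varphi\in\mathcal F_0$, let $U_\varphi$ be the sum of $(\varphi-g_\varphi)^2$ over the pool. Since $e^t\le1+(e-1)t$ on $[0,1]$, we have $\mathbb Ee^{U_\varphi/D}\le\exp(2(e-1)Mb^2/D)$. Hence
$$\mathbb E\max_{\varphi\in\mathcal F_0}U_\varphi\le D\log|\mathcal F_0|+2(e-1)Mb^2 .$$

Let $\Pi_V$ be the orthogonal projection of $\mathbb R^M$ onto the restriction of $V$ to the pool. Then $\|\Pi_V\|_F^2\le k$. By the net property, every unit in $\mathcal F$ satisfies $\|(I-\Pi_V)\varphi\|^2\le2\max_{\varphi'\in\mathcal F_0}U_{\varphi'}+2M/n$. Using $\Pi_V$ as a smoother, and $M\ge n\log|\mathcal F_0|$, we obtain
$$\mathbb Er_{\rm pool}\le7b^2+\frac{16k+4}n+\frac2n+\frac{(1+\sigma^2)k}n\le(28+68\sigma^{-2})\,r_P+\frac6n .\qquad∎$$

**Proof of Theorem 4.** For $j\ge2$, the $j$th Fourier coefficient of $(\cos\theta)_+$ is of order $j^{-2}$ when $j$ is even, and vanishes when $j$ is odd. The $L^2$ distance from $(\cos\theta)_+$ to the trigonometric polynomials of degree $J$ is thus of exact order $J^{-3/2}$.

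(a) Setting the weights on $u$ to zero changes a ReLU unit by at most $p^{-1/2}$ in $L^2(P)$. The result is a bounded multiple of a shift of $(\cos\theta)_+$. Estimate the Fourier coefficients up to degree $J$ by sample means, each of which has variance at most $2/n$. This linear estimator has risk $O(J^{-3}+1/p+J/n)$ on every unit, and hence on every teacher. Taking $J=\lceil n^{1/4}\rceil$ gives $r_P=O(n^{-3/4})$.

A net of the weight ball gives $\log|\mathcal F_0|\le(p+2)\log(3\sqrt n)$. Apply Theorem 3 with the smallest allowed $M$ and with $c=\lceil h^2\rceil$, so that $\kappa\le4$.

(b) Independent copies of $u$ satisfy $\Pr(|u^\top u'|>1/4)\le2e^{-p/32}$. So, with probability tending to one, $|x_i^\top x_j|\le5/8$ for all $i\ne j$, and $\|y\|\le n$. Fix training data in this event.

Let $L=\lceil\log(2n)/\log(8/5)\rceil$. All the matrices $((x_i^\top x_j)^\ell)_{ij}$ are positive semidefinite. By diagonal dominance, they are at least $I/2$ when $\ell\ge L$. By (3), $K\succeq I/n$ for large $n$. Consequently, $\sum_i|\alpha_i|\le n^3$.

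With probability at least $1/2$, the test point has $|u^\top u_i|\le1/4$ for all $i$. Fix such a $u$, so that $|x^\top x_i|\le5/8$ for every $\theta$. Truncating the kernel at degree $J$ turns the estimator into a trigonometric polynomial of degree $J$ in $\theta$. The uniform error is at most $n^3(5/8)^J\sum_\ell a_\ell$, which is below $1/n$ for some $J=O(\log n)$. The $L^2$ error over $\theta$ is therefore at least a constant times $J^{-3/2}$, minus $1/n$. ∎

**Proof of Theorem 5.** The hyperbolic form of the flow is standard (Woodworth et al., 2020). A link between its time average and the lasso appears in Berthier (2025).

Write $g=y_R$, $\alpha=e^{-3\Lambda}$ and $z_t=\int_0^t(g-\hat f_s)\,ds$. The flow is $\dot a_j=b_j\varphi_j^\top\dot z$ and $\dot b_j=a_j\varphi_j^\top\dot z$, so $a_j=2\sqrt\alpha\cosh(\varphi_j^\top z)$ and $b_j=2\sqrt\alpha\sinh(\varphi_j^\top z)$. With $\Phi(z)=\alpha\sum_j\cosh(2\varphi_j^\top z)$, this gives
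$$\dot z_t=g-\nabla\Phi(z_t),\qquad K_t=\nabla^2\Phi(z_t).$$
The loss decreases, so $\|\dot z_t\|\le\|g\|$ and the flow exists for all times.

*Step 1: the smoother is a transposed Jacobian.* Let $U(t,s)$ solve $\partial_tU=-K_tU$ with $U(s,s)=I$. Then $\|U(t,s)\|_2\le1$ for $t\ge s$, and $\partial z_T/\partial g=\int_0^TU(T,s)\,ds$. Since $\partial_sU(T,s)=U(T,s)K_s$, the matrices $U(T,T-t)^\top$ and $I-S_t$ solve the same initial value problem. Therefore $I-G=(\partial z_T/\partial g)^\top/T$, and $\|I-G\|_2\le1$.

Gaussian integration by parts gives $I-\mathbb EG=\mathbb E[gz_T^\top]/T$. By Lemma 2,
$$\|(I-\mathbb EG)\varphi\|^2\le\mathbb E(\varphi^\top z_T)^2/T^2,\qquad\|\mathbb EG\|_F^2\le\mathbb E\|g-z_T/T\|^2 .$$

*Step 2: bias.* The function $\Phi(z)-g^\top z$ decreases along the flow, so $\Phi(z_T)\le\alpha N+T\|g\|^2$. Hence
$$2|\varphi^\top z_T|\le\log\big(2N+2T\|g\|^2/\alpha\big).$$
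The function $\log^2(e+x)$ is concave for $x\ge0$. Since $T\le\sqrt\Lambda$, we also have $e+2N+2Tn/\alpha\le e^{6\Lambda}$. It follows that
$$\|(I-\mathbb EG)\varphi\|^2\le9\Lambda^2/T^2=9\Lambda nr .$$

*Step 3: variance.* Let $v=(I-S^\circ)g$ and $D_t=z_t-tv$, so that $\dot D_t=S^\circ g-\nabla\Phi(z_t)$. By convexity, $-D_t^\top\nabla\Phi(z_t)\le\Phi(tv)-\Phi(z_t)\le\Phi(Tv)$. With $\bar D=\max_{t\le T}\|D_t\|$, integration gives
$$\tfrac12\bar D^2\le T\bar D\,\|S^\circ g\|+T\Phi(Tv),\qquad\text{so}\qquad\bar D^2\le4T^2\|S^\circ g\|^2+4T\Phi(Tv).$$
Since $g-z_T/T=S^\circ g-D_T/T$, we obtain
$$\|g-z_T/T\|^2\le10\|S^\circ g\|^2+8\Phi(Tv)/T .$$
Each $\varphi_j^\top v$ is centered Gaussian with variance at most $nr$, so $\mathbb E\Phi(Tv)\le\alpha Ne^{2\Lambda}=Ne^{-\Lambda}$. Using $1/T\le\sqrt{2n}$,
$$\sigma^2\|\mathbb EG\|_F^2\le10nr_X+4\le10nr .$$

As $\Lambda\ge1$, Steps 2 and 3 give $\mathcal R_X(\mathbb EG)\le19\Lambda r$. Finally, $\|I-G\|_2\le1$ implies that $(I-G)\varphi$ and $G$ each have total variance at most $n$. Replacing $\mathbb EG$ with $G_m$ thus adds at most $(1+\sigma^2)/m$ to the risk. ∎
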